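# Constant-Time Resource Management without Compare-and-Swap

Claude

*Autonomous unpublished manuscript*

## Abstract

The acquire-retire interface of Blelloch and Wei protects resources from being destructed while they are in use, with constant time per operation and boundedly many delayed destructs. Its implementation rests on atomic copy, a primitive with infinite consensus number. We ask how much of this power the problem needs, and show that it needs none. For $P$ processes that each protect at most $c$ resources, and any fixed $\varepsilon>0$, we implement the interface from single-word reads and writes. Every operation takes constant time (expected for eject, because of a local hash table). If each retire is followed by an eject, the space and the number of delayed destructs are $O(cP^2+P^{2+\varepsilon})$, for any number of locations.

We then determine how the number of writes in an acquire governs the number of resources that stalled processes can keep from being destructed. Consider deterministic wait-free read/write implementations with $c=1$ that have bounded space and delay, and that treat handles and addresses as opaque. With one write there is no implementation. With two writes the best possible number is $\Theta(P^2)$. With three it is $\Theta(P)$, which is optimal even with compare-and-swap.

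## 1 Introduction

A process that reads a handle from a shared location and then uses the resource behind it can race with a process that overwrites the location and destructs the resource. Blelloch and Wei [7] protect against such *read-destruct races* with four operations. An *acquire* reads a location and protects the handle it finds, and a *release* ends the protection. A *retire* hands over an overwritten handle, and an *eject* gives back one that is safe to destruct. A retire is *delayed* until its eject. They support all four operations in constant time (expected for eject), with $O(cP^2)$ space and delayed retires.

Existing methods suggest that these guarantees call for strong synchronization. Hazard pointers [13] use only reads and writes, but an acquire can retry forever. Epochs [10] avoid retries, but one stalled process can delay unboundedly many retires. Every general scheme we know that is both wait-free and bounded uses compare-and-swap (CAS) [7, 14, 15]. In [7], CAS implements an atomic copy, whose consensus number is infinite [8].

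CAS has a clear job in these schemes. Processes that help a slow acquire by reading its location obtain different handles, and CAS selects one. With reads and writes the helpers cannot agree, and the acquire may silently take any of their handles. We ask whether acquire-retire needs this agreement, and what it costs to do without it.

**Result 1 (Acquire-Retire without CAS):** *Fix $\varepsilon>0$. For any number of resources and locations, and $P$ processes that each protect at most $c$ resources at a time, acquire-retire can be implemented with:*

1. *$O(1)$ worst-case time for acquire, release and retire,*
2. *$O(1)$ worst-case shared-memory steps and $O(1)$ expected time for eject,*
3. *$O(cP^2+P^{2+\varepsilon})$ space and delayed retires, if each retire is followed by an eject, and*
4. *only single-word reads and writes, with no unbounded counters.*

As far as we know, this is the first wait-free read/write solution, at any time cost, whose number of delayed retires is bounded independently of the number of locations. The closest earlier construction [2] uses $O(P^2)$ space per location and must perform the updates itself. Result 1 matches the CAS-based bounds of [7] when $c\ge P^\varepsilon$. For smaller $c$ it loses a factor of at most $P^\varepsilon$, and we do not know whether any loss is necessary.

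The lack of agreement does have a provable cost. Start from any reachable configuration and let an idle process run alone. It retires some distinct handles that were never retired before, ejecting after each, and then keeps calling eject. An implementation *strands* at most $K$ handles if, in every such run, all but $K$ of them are eventually returned. Thus $K$ measures how many resources stalled processes can hold up forever. For $c=1$, the implementation of [7] strands at most $P$ handles.

Without CAS, the best $K$ depends on the number of writes in an acquire. This count also matters in practice, since a write that must precede a read typically costs a fence.

**Result 2 (Writes and Stranded Handles):** *Let $c=1$ and $P\ge3$. Among deterministic wait-free read/write implementations that are bounded and opaque (defined below):*

1. *none makes at most one shared write per acquire,*
2. *with at most two writes per acquire, the least number of stranded handles is $\Theta(P^2)$, and*
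3. *with at most three, it is $\Theta(P)$, and more writes do not improve this.*

*The upper bounds hold with the time bounds of Result 1 and space polynomial in $P$.*

The quadratic lower bound is a reduction from set agreement. It allows any number of reads in an acquire and any running time for the other operations. The lower bounds use the freedom of the interface to retire a handle long after it was overwritten, and from a different process.

**Applications.** The constructions of [7] for memory reclamation, reference counting and ownership use CAS only inside acquire-retire. Substituting Result 1 removes it.

**Result 3 (Applications):** *Fix $\varepsilon>0$. Under the usage assumptions of [7], the following can be supported with $O(1)$ expected time overhead per operation, and $O(cP^2+P^{2+\varepsilon})$ space overhead and delayed destructs:*

1. *protected-block memory reclamation, from read and write,*
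2. *copy and destruct for race-free safe methods, from read, write and fetch-and-store, and*
3. *reference counting, from read, write, fetch-and-store and fetch-and-add.*

**Model and Assumptions.** There are $P\ge2$ asynchronous processes and sequentially consistent multi-writer registers. A word holds a handle, a pointer, a process name or the empty value $\bot$. Time and space count both local and shared resources. As in [7], expectations are only over private hash functions, which are chosen independently of the handles. A process calls eject after each retire and before its next one.

*Locations* belong to the client, which may update them with any atomic instruction. The implementation only reads them. As in the atomic copy of [8], a slow helper may read a location after the acquire it was helping has finished. We assume such a read is harmless, and its result is never returned by an acquire.

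Result 2 uses two more terms. An implementation is *bounded* if its space and its number of delayed retires are at most some $B=B(P)$. It is *opaque* if it meets three conditions:

- Handles and location addresses come from infinite sets.
- It learns them only from arguments and by reading.
- It may only copy them, compare them for equality, and read the location at an address.

Our algorithms and that of [7] are opaque, except for local hashing that affects only running time.

## 2 Acquire-Retire

Each process owns $c$ *slots*, and alternates acquires and releases on each. We restate the specification of [7].

**Definition 2.1.** The following operations are linearizable.

- `acquire(ptr, i)` returns the handle in location `*ptr`, using slot $i$.
- `release(i)` is paired with the preceding acquire on slot $i$.
- `retire(h)` is paired with an earlier update that overwrote $h$.
- `eject()` returns $\bot$, or is paired with an earlier `retire(h)` and returns $h$.

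An acquire is *linked* to the next update of its location, and to that update's retire if there is one. There must be a pairing of ejects with retires in which each eject follows the releases of all acquires linked to its retire.

An acquire is *live* from its linearization point to that of its release. Acquires that never return are omitted from the linearization.

### 2.1 Related Work

Handing a value to a slow reader goes back to Peterson [16]. The closest work is by Aghazadeh, Golab and Woelfel [2], who recycle the versions of a writable object in constant time using only registers. Aghazadeh and Woelfel [3] develop a related interface for tagging. In both, the library performs the updates and draws the values from its own pools, and its space grows with the number of objects. In acquire-retire, the implementation sees no updates and is not told which location a retired handle came from.

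Wait-Free Eras [14] and Crystalline-W [15] use double-width CAS and fetch-and-add. The version maintenance algorithm of [5] also uses CAS.

We borrow several tools. Batched ejects with a multiset difference come from [7, 13]. Our recycling of records follows the bounded-tag technique of [4] (see also [2]). Our door is modeled on Lamport's fast mutual exclusion [12]. As in safe agreement [9], its value becomes final once everyone who entered has left.

Lower bounds that separate readers who write from readers who do not are known for register simulations [6, 19]. The ERA theorem [18] limits which data structures a reclamation scheme can serve. These results do not give a trade-off like Result 2.

### 2.2 Reducing the Interface to Scans

A *scan* is a procedure that *reports* a multiset of handles. It is *correct* if the acquires that are live throughout it can be assigned distinct reports, each equal to the handle that the acquire returns. This includes acquires that return after the scan ends. The following lemma abstracts the eject algorithm of [7].

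**Lemma 2.2.** *Given a correct scan that takes at most $T$ steps, retire and eject can be implemented within the time bounds of Result 1, with $O(PT)$ additional space and delayed retires. If a scan that runs alone makes at most $K$ reports, then at most $K$ handles are stranded.*

*Proof.* A retire appends its handle to a local list. Each process repeats the following cycle. It takes the whole list as a batch and runs a scan. If a handle occurs $s$ times in the batch and is reported $t$ times, then $\min(s,t)$ copies go back to the list and the rest go to a local FIFO queue. A hash table does the counting. Each eject advances the cycle by $\gamma$ steps, counting a hash table operation as one step. It then removes and returns the head of the queue, if any.

An acquire linked to a retire in the batch is linearized before the scan starts. So at most $t$ of the $s$ retires are linked to acquires that are still live when the scan ends. We let the queued copies stand for other retires among the $s$. This gives the pairing of Definition 2.1.

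A cycle on a batch of size at most $2T$ takes $O(T)$ steps. For a large enough constant $\gamma$ it overlaps at most $T$ retires by its process, so the next batch also has size at most $2T$. A process therefore holds at most $3T$ handles outside its queue. A retire followed by an eject increases its total only if the queue is empty, so the total never exceeds $3T+1$.

Finally, a process that runs alone eventually performs a whole cycle after its last retire. That cycle keeps at most $K$ handles. ∎

### 2.3 Implementing Acquire with Reads and Writes

Each acquire uses a fresh *record*, in which it posts its location. A scanning process helps by reading that location, publishing the result as an *offer*, and writing its own name on the record's *door*. Several helpers may overwrite one another there.

Figure 1 gives the code for process $p$. In all figures, $i$ is the slot of record $R$, and conditions are evaluated from left to right. The constant $k$ is $0$ in this section. The registers `Near` and `In` are first used in Section 3.

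```
shared:  Cur[i]             current record of slot i
         Hold[p][i][1..2]   records that p is using
         Offer[p][i]        handle that p read for slot i
         Near[p], In[p]     record that p is helping
record:  loc, seen, door[0..k]

acquire(ptr, i):
  R = Cur[i];  R.loc = ptr;  v = *ptr
  for j = 0..k:
    R.seen = v
    q = R.door[j]
    if q == ⊥: return v
    v = Offer[q][i]
  return v

release(i):
  take a free record R of slot i and set its fields to ⊥
  Cur[i] = R

pass(a):
  A = empty list
  for each slot i:
    R = Cur[i];  Hold[p][i][a] = R
    if Cur[i] == R and R.loc != ⊥: add R to A
  for R in A: help(R)
  return the records R in A with R.door[0] != ⊥

help(R):
  if Cur[i] == R and R.door[0] == ⊥:          // test 1
    Offer[p][i] = *(R.loc)
    Near[p] = R
    if R.door[0] == ⊥:                        // test 2
      In[p] = R
      if R.door[0] == ⊥: R.door[0] = p        // test 3
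      In[p] = ⊥
    Near[p] = ⊥
```
*Figure 1: Acquiring and helping. Initially each slot has a current record with empty fields.*

**Recycling records.** A slot has $4P+2$ records and $2P$ `Hold` registers. Each release ends by reading one of these registers, in cyclic order. A record is *free* if it is not current and none of the last $2P$ releases replaced it or read it. At least one record is free. A counter per record and a doubly linked free list make release take constant time.

Suppose $p$ writes $R$ to a `Hold` register and then finds $R$ current. Once replaced, $R$ is unavailable to the next $2P$ releases. One of these reads $p$'s register, which renews the period if the register still holds $R$. So $R$ is not reused until $p$ changes that register, which happens only in its next scan. We may therefore treat each use of a record as a distinct record.

**Doors and offers.** A record *closes* at the first write to its `door[0]`. The processes that ever write `door[0]` are its *donors*. For a donor $q$, let $o_q$ be the handle that $q$ read while helping the record.

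**Lemma 2.3.** *Let $R$ be a record of slot $i$.*

*(a) If $R$ is current and `R.loc` is set throughout a pass, then the pass returns $R$.*

*(b) A process passes test 1 for $R$ at most once. So it writes `R.door[0]` at most once, and each of its `Near` and `In` registers holds $R$ during at most one interval.*

*(c) A donor $q$ reads $o_q$ after `R.loc` is set and before $R$ closes. Whenever $R$ is closed and current, `Offer[q][i]` holds $o_q$.*

*Proof.* A process that passes test 1 either finds $R$ closed at a later test or closes it. This gives (a) and (b). A donor passes test 3, so it writes its offer before $R$ closes. To overwrite the offer while $R$ is current, it would have to pass test 1 for $R$ again. ∎

In all our algorithms, an acquire returns either the handle it read itself or, after seeing its record closed, the handle $o_q$ of a donor. We linearize it at the read of the location that produced this handle. By Lemma 2.3(c), that read lies within the acquire and follows the write to `loc`. We linearize a release at its write to `Cur`, a retire at its invocation, and an eject at its response.

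If an acquire is live throughout a scan, its record is thus current, with `loc` set, throughout the scan. Each report that we rely on will be made *for* a single record. To prove a scan correct, it suffices to show that it reports the right handle for each such record.

**Lemma 2.4.** *There is an implementation with the time bounds of Result 1, two writes per acquire, and $O(cP^3)$ space and delayed retires, that strands $O(cP^2)$ handles.*

*Proof.* Take $k=0$. For each $R$ returned by `pass(1)`, the scan reports `R.seen` and all $P$ offers for its slot. An acquire that finds the door empty wrote `seen` before $R$ closed, and so before the scan reads it. Any other acquire returns some $o_q$, which is reported by Lemma 2.3(c). Apply Lemma 2.2 with $T=O(cP^2)$. ∎

## 3 Scanning in Near-Linear Time

The scan above is slow because an acquire may have taken any name that was ever on its door. We first deal with the names that are there now or will be later. We then deal with those that have been overwritten.

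```
survey():
  L = pass(1);  pass(2)
  read In[z] and Near[z] once for every process z
  for R in L:
    I(R) = the processes z whose In[z] was R
    N(R) = the processes z whose Near[z] was R
    u = R.door[0]
    report Offer[q][i] for each q in I(R) ∪ {u}
  report Cand[z] for every process z
  return L

pin(R):                      // the caller later sets Cand[p] = ⊥
  repeat  u = R.door[0];  Cand[p] = Offer[u][i]
  until R.door[0] == u
  return u
```
*Figure 2: Covering present and future donors. `Cand[p]` is a shared register. A report of its contents is for the record that $p$ was pinning.*

**Lemma 3.1.** *Let $R\in L$ in a survey by $p$.*

*(a) After $p$ has read the `In` registers, only members of $I(R)$ write `R.door[0]`. Hence a later `pin(R)` by $p$ takes at most $|I(R)|+1$ iterations.*

*(b) Suppose $R$ is current throughout the survey, and a call to `pin(R)`, by any process $z$ at any time, returns $u$. Then either the survey reports $o_u$ for $R$, or $z$ clears `Cand[z]` after that call and before the survey ends.*

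*Proof.* (a) A donor's `In` register holds $R$ from before $R$ closes until after the donor writes the door. Process $p$ reads it after $R$ closes. Each failed iteration of `pin` contains a write to the door, and each donor writes only once.

(b) Let $t$ be the time at which the survey executes `u = R.door[0]`, and let $t'$ be the time of the last read in $z$'s call. If $t'>t$, then by (a) the call returns either the name read at $t$ or a member of $I(R)$. The survey reports all their offers. If $t'<t$, then `Cand[z]` holds $o_u$ from $t'$ until $z$ clears it, and the survey reads it after $t$. ∎

**Further doors.** Fix $k=\lceil 2/\varepsilon\rceil$ and $b=\lceil P^{1/k}\rceil$. A scan may copy the name on door $0$ to door $j$ once it knows that fewer than $b^{k-j}$ writes to door $0$ remain. Later doors then carry fewer distinct names, and the acquire moves on to them as they fill.

For $0\le s<P$, let $\mathrm{level}(s)$ be the largest $\ell\in\{0,\dots,k\}$ with $s<b^{k-\ell}$. Then
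$$\ell=\mathrm{level}(s)<k\quad\Longrightarrow\quad b^{k-\ell}\le bs. \tag{1}$$
So a scan that cannot get past door $\ell$ can charge the names on that door to the $s$ helpers in its way.

**Boards.** The scan must still find those names after they have been overwritten. A directory in every record would take cubic space. Instead we keep copies of the directory with the helpers themselves. It is needed only while one of them remains.

Each process $z$ has a *board* of $k$ complete $b$-ary trees of depth $k$, numbered $1,\dots,k$. Every process name has its own leaf in each tree. The board has $M=O(P)$ nodes. Process $z$ owns $M+P$ one-bit cells, and `Tab[z][x]` points to the cell of node $x$. A process $y$ announces in `Cov[y]` any cell that it is about to write.

At the start of every pass, $z$ builds a new board. It reads all `Cov` registers, chooses $M$ of its cells that it did not see there, zeroes them, and writes their addresses to `Tab[z]`.

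```
promote(R, l):
  u = pin(R)
  for z in N(R), j = 1..l, each node x on the root-to-u path of tree j:
    a = Tab[z][x];  Cov[p] = a
    if Near[z] == R: *a = 1
  Cand[p] = ⊥
  for j = 1..l: R.door[j] = u

scan():
  for R in survey():
    l = level(|I(R)|)
    promote(R, l)
    if l == 0: report Offer[q][i] for every process q
    else if l < k and not search(R, l): promote(R, k)
    report R.seen
```
*Figure 3: The near-linear scan.*

The procedure `search(R, l)` is a depth-first search of tree $\ell$ that descends only from nodes holding $1$. It reports `Offer[u][i]` for each leaf $u$ holding $1$. To examine a node, it reads the node's cell on the board of some $z\in I(R)$ and then reads `In[z]`. If this is still $R$, the read is *valid*. Otherwise it drops $z$ for good and tries the same node at another member of $I(R)$. It returns false if every member is dropped, and true if the search completes.

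**Lemma 3.2.** *The name obtained by a call `promote(R, l)` belongs to one of the last $b^{k-\ell}$ donors of $R$, in the order of their writes.*

*Proof.* If $\ell=\mathrm{level}(|I(R)|)$, then Lemma 3.1(a) leaves fewer than $b^{k-\ell}$ later writes. Otherwise $\ell=k$ and every member of $I(R)$ has been dropped, so there are no later writes. ∎

A process cannot afford a new board for each record that it helps. The second pass of the survey makes this unnecessary. Say that $z$ is *caught at* $R$ if `Near[z]` holds $R$ at some time after a survey with $R\in L$ has finished its second pass.

**Lemma 3.3.** *During one of its passes, a process is caught at no more than one record.*

*Proof.* Suppose a survey by $p$ catches $z$ at $R$, and $z$ later passes test 1 for $R'$ in the same pass. Process $z$ built its list before passing test 1 for $R$. This was before $R$ closed, and so before $p$ finished its first pass. Hence $R'$ became current, and its `loc` was set, before $p$ began its second pass.

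Process $z$ starts test 1 for $R'$ after leaving $R$, so after $p$ finished that pass, and it finds $R'$ current. By Lemma 2.3(a), $R'$ is closed by then. Test 1 therefore fails, a contradiction. ∎

**Lemma 3.4.** *Consider a valid read of node $x$ by `search(R, l)`.*

*(a) If it returns $1$, then $x$ is on the path to a name obtained by some `promote(R, l')` with $\ell'\ge\ell$.*

*(b) If $x$ is on such a path, and that promote cleared its `Cand` register before the read, then the read returns $1$.*

*Proof.* Let the read be on the board of $z$. By Lemma 2.3(b), `In[z]` and `Near[z]` hold $R$ from the survey's read of `In[z]` until the validating read. So $z$ is caught at $R$, and the cell belongs to the board of the pass in which $z$ helps $R$.

(a) Suppose a process $y$ writes $1$ to a cell of $z$ while promoting a record $R'$. It saw $R'$ in `Near[z]` during its survey, and again after setting `Cov[y]`. Hence $z$ is caught at $R'$, and $y$ took the address from the board of the pass in which $z$ helps $R'$.

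This write cannot affect a later board. When $z$ builds one, either it sees the cell in `Cov[y]` and leaves it out, or the write has already happened and the cell is zeroed before use. So a $1$ seen by the search was written for a record at which $z$ is caught in the present pass. By Lemma 3.3, that record is $R$.

(b) Since $z$ set `In[z]` to $R$, it passed test 2. So `Near[z]` holds $R$ from before $R$ closes until the validating read. The promoter's read of `Near[z]` in its survey, and all of its marking, fall in this interval. It therefore has $z\in N(R)$ and marks its whole path on this board. No cell is zeroed during the interval. ∎

**Proof of Result 1.** We first show that the scan is correct. Let an acquire with record $R$ be live throughout a scan by $p$. Then $R\in L$ by Lemma 2.3(a). Let $\ell$ be the argument of the scan's last promote of $R$. Doors $0,\dots,\ell$ are nonempty when $p$ reads `R.seen`. If the acquire finds one of these doors empty, it has already written its return value to `seen` and never writes there again. So $p$ reports that value.

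Otherwise the acquire returns $o_u$ for a name $u$ read from some door $j\ge\ell$. There are three cases.

- If $\ell=0$, then $p$ reports every offer.
- If $\ell=k$, then $u$ is the last donor by Lemma 3.2. By Lemma 3.1(a), it is either in $I(R)$ or the name that the survey read. The survey reports $o_u$.
- If $0<\ell<k$, then the search completed, and $u$ was obtained by some `promote(R, l')` with $\ell'\ge j\ge\ell$. By Lemma 3.1(b), either the survey reports $o_u$ or that promote cleared its `Cand` register before the search began. In the latter case the search reaches leaf $u$, by Lemma 3.4(b), and reports $o_u$.

We next bound the time. The survey takes $O(cP)$ steps, including the building of boards. A promote takes $O(1+|I(R)|+|N(R)|)$ steps, since $k$ is constant. At level $0$, reporting all offers takes $O(P)=O(b|I(R)|)$ steps by (1).

By Lemmas 3.2 and 3.4(a), a search at level $\ell$ finds ones on at most $b^{k-\ell}$ paths. It therefore makes at most $1+kb\cdot b^{k-\ell}\le 1+kb^2|I(R)|$ valid reads, and at most $|I(R)|$ invalid ones. The sets $I(R)$ in one scan are disjoint, as are the sets $N(R)$. Hence
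$$T=O(cP+b^2P)=O(cP+P^{1+\varepsilon}).$$

Acquire and release take $O(k)$ steps. The records, `Hold` and `Offer` take $O(cP^2)$ words, and the boards take $O(P^2)$. Lemma 2.2 now gives properties 1–3. Property 4 follows by inspection of the code. ∎

**Proof of Result 3.** Apart from reads, writes and calls to the interface, the three constructions in [7] use only the primitives listed. Their correctness rests on Definition 2.1. Memory reclamation also needs a singly retired block to stay delayed while any earlier acquire of it is live. Lemma 2.2 provides this, since a correct scan reports the block. The bounds follow from Result 1. ∎

## 4 Writes and Stranded Handles

### 4.1 Three Writes

With a third write, an acquire can say whose offer it intends to take before taking it. Until it does so, scans may redirect all offers to a common one.

We take $k=0$ and give each record a field `pick` and two arrays of process names, `box` and `old`. A release clears `pick` but leaves the arrays alone. In `help`, process $p$ sets `R.box[p] = p` immediately after writing its offer. Boards are not used. Figure 4 gives the remaining changes.

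```
acquire(ptr, i):
  R = Cur[i];  R.loc = ptr;  v = *ptr;  R.seen = v
  q = R.door[0]
  if q == ⊥: return v
  R.pick = q
  return Offer[R.box[q]][i]

rewrite(R, q):
  Lock[p] = &R.box[q]
  if no other process z has Lock[z] == &R.box[q]:
    u = pin(R)
    if R.pick == ⊥: { R.old[q] = R.box[q];  R.box[q] = u }
    Cand[p] = ⊥
  Lock[p] = ⊥

scan():
  for R in survey():
    for every process q: { rewrite(R, q);  rewrite(R, q) }
    x = R.pick;  Q = all processes if x == ⊥, else {x}
    for q in Q: read R.box[q] and then R.old[q]
    report Offer[u][i] once for each distinct name u just read
    report R.seen
```
*Figure 4: An implementation with three writes per acquire. A locked box is skipped, so no process waits.*

**Lemma 4.1.** *This implementation has the time bounds of Result 1 and $O(cP^4)$ space and delayed retires. It strands $O(cP)$ handles.*

*Proof.* A rewrite sets its own `Lock` before reading the others. So at most one process at a time executes the outer conditional's body for a given box. A donor initializes its box before $R$ closes, and all rewrites of $R$ come after it closes. Thus a donor's box always names a donor from then on, and the linearization of Section 2.3 applies.

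Let an acquire with record $R$ be live throughout a scan by $p$. If it finds the door empty, then $p$ reports its handle from `seen`. Otherwise it picks a donor $q$, and necessarily $q\in Q$. It then reads from `box[q]` a name $u$, stored by some write $\omega$.

If $\omega$ is the initialization, it precedes the end of $p$'s survey. If it belongs to a rewrite, then by Lemma 3.1(b) either the survey reports $o_u$ or $\omega$ again precedes the end of the survey. So we may assume that $p$ reads `box[q]` after $\omega$.

If no other write intervenes, $p$ reads $u$. Otherwise let $\omega'$ be the next write to the box. Its rewrite first copied $u$ to `old[q]`. The acquire read the box before $\omega'$, so `pick` was set before $\omega'$, and all later rewrites of the box change nothing. Hence $p$ reads $u$ from `old[q]`. The scan is correct.

A scan takes $O(cP^3)$ steps. Suppose it runs alone. Its survey makes $O(cP)$ reports, and a record whose `pick` is set adds at most three. In any other record, the two rewrites leave both `box[q]` and `old[q]` equal to `door[0]`, unless another process's `Lock` names that box. There are fewer than $P$ such boxes over all records. So the scan makes $O(cP)$ reports, and Lemma 2.2 applies. ∎

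### 4.2 Fewer than Three Writes

Fix a deterministic, wait-free, bounded and opaque implementation with $c=1$. Let $B$ be its bound, $N=2B+1$, and $m=\lfloor (P-1)/2\rfloor$. We use $m$ *readers*, $m$ *helpers*, and one *updater* that performs all updates. We treat the return of an operation as a step of its own.

In a *round*, the updater stores a fresh handle in a location that is never acquired and then overwrites it. A helper retires that handle and calls eject.

A *run* is a sequence of consecutive steps by a reader, containing no write and no return. Just before each run, the updater stores a fresh handle in the reader's location. It does the same just before any read of a location by a helper. Immediately afterwards, it overwrites that handle with a filler that is never read. These handles are not retired unless we say so.

**Lemma 4.2.** *Suppose location $X$ holds $v$ during a run of reader $r$ in an acquire of $X$. If some helper then starts and completes $N$ rounds before the next step of $r$, the acquire does not return $v$.*

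*Proof.* Let $C$ be the configuration after these rounds. Of their $N$ handles, at most $B$ are delayed and at most $B$ are stored in shared or local memory. So one of them, $g$, has been ejected and occurs nowhere in $C$.

Change the execution so that $X$ holds $g$ instead of $v$ during the run. Omit the other store of $g$, and pair `retire(g)` with the update that removes $g$ from $X$. By opacity, $r$ performs the same run with $g$ in place of $v$. The other processes see no difference, since $r$ writes nothing. In $C$, the handle $v$ can occur only in the state of $r$. So the new execution reaches $C$ with $g$ and $v$ exchanged.

If $r$ goes on to return $v$ from $C$, then by opacity it returns $g$ in the exchanged continuation. That acquire is linked to the only retire of $g$, which has already been ejected. This violates Definition 2.1. ∎

We use two published results. First, a wait-free atomic snapshot of finitely many multi-writer registers can be built from reads and writes [1]. Second, we use the impossibility of set agreement [9, 11, 17] in the following form.

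> In any wait-free read/write protocol for $m+1$ processes, in which each process decides the name of a process that has taken a step, there is an execution in which all $m+1$ names are decided.

**Lemma 4.3.** *Suppose every acquire makes at most two writes. Start from a configuration in which the helpers are idle, reader $r$ has taken no steps, and location $X$ has not been used. There is an execution with these properties:*

- *Reader $r$ invokes an acquire of $X$ and stops just after its second write.*
- *The helpers end idle.*
- *There are $m$ distinct handles, read from $X$ by helpers, such that for each one, inserting a run of $r$ at a suitable point makes $r$ return it.*

*Proof.* Run $r$ alone, with $X$ holding $v_0$, until it is about to write or return. Let a helper perform $N$ rounds. The helper cannot read $X$, because only $r$ knows its address. By Lemma 4.2, $r$ never returns $v_0$. It knows no other handle from $X$, so it is about to write.

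Let it write, and run it alone with $X$ holding $v_1$ until it is again about to write or return. If it were about to return, it would have to return $v_1$. Inserting $N$ rounds would then contradict Lemma 4.2. So $r$ is about to perform a second write $W$, to some register $\rho$. Call this configuration $C$.

*The simulation.* We build a protocol for simulators $0,\dots,m$, which share a snapshot object initialized to the registers of $C$. Simulator $0$ performs $W$. Simulator $q\ge1$ performs $N$ rounds of helper $q$. Each simulator supplies the fresh handles for its rounds and location reads from its own private list.

We need a snapshot to show whether $W$ has happened. Represent $\rho$ by a flag $F$, initially $0$, and registers $\rho_0$ and $\rho_1$. Initially $\rho_0$ holds the value of $\rho$ in $C$, and $\rho_1$ holds the value that $W$ writes. The value of $\rho$ in a snapshot is $\rho_F$. Simulator $0$ performs $W$ by setting $F=1$. A helper writes $\rho$ by reading $F$ and then writing the register it selects.

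A write that reads $F=0$ but lands after $F$ is set is linearized just before $W$. This point is within its interval, and the write is never seen. All other steps are linearized where they take effect. Every simulation is therefore a legal execution from $C$.

*The decisions.* After finishing its simulated steps, each simulator takes a snapshot. If $F=0$ in it, the simulator decides its own name. Otherwise it makes a *probe*. It privately runs $r$ alone from its state after $W$, on the memory of the snapshot, with $X$ holding a fresh handle $v_2$. Reader $r$ has no writes left, so this is a run followed by a return.

By correctness and opacity, the returned handle is $v_0$, $v_1$, $v_2$, or a handle that some helper $q$ read from $X$ in the simulation. The simulator decides $q$ in the last case and $0$ otherwise.

This protocol is wait-free. The name $0$ is decided only after $F$ is set, and a name $q\ge1$ only after simulator $q$ has taken a step. So in some execution all $m+1$ names are decided. Fix that execution. In it every simulator decides, so $W$ is performed and the helpers end idle.

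*Every decision comes from a probe.* Some simulator decides $0$, so its probe returns $v_0$, $v_1$ or $v_2$. We have already excluded $v_0$. Lemma 4.2 also excludes $v_2$, since we could insert $N$ more rounds just before the return. So the probe returns $v_1$.

By Lemma 4.2 again, no helper completes its $N$ rounds before $W$. Hence every final snapshot has $F=1$, and all decisions come from probes. The decisions $1,\dots,m$ come from $m$ distinct handles. Each probe can be inserted into the simulated execution at the point of its snapshot. ∎

**Proof of Result 2.** Lemma 4.3 forces a second write, which proves part 1.

For part 2, apply Lemma 4.3 to each of the $m$ readers in turn, with the same helpers and a new location each time. This yields $m^2$ distinct handles. Each was stored once and overwritten once, and none has been retired. Now let one helper run alone, retire them all, and keep calling eject.

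Suppose it ejects one of them, $h$. Insert the run that makes the corresponding reader return $h$. This run writes nothing, and every other read of a location still receives its own fresh handle. So the remaining steps are unchanged. The reader's acquire is linked to the only retire of $h$ and is never released, yet $h$ is ejected. This violates Definition 2.1. Hence all $\lfloor (P-1)/2\rfloor^2$ handles are stranded. Lemma 2.4 gives the matching upper bound.

For part 3, Lemma 4.1 gives the upper bound. For the lower bound, let $P-1$ processes acquire distinct handles and stall. The remaining process overwrites and retires these handles, and cannot eject any of them. This holds for any number of writes and any primitives. ∎

## 5 Conclusion

Constant-time protection against read-destruct races does not require consensus. Reads and writes suffice, with space and delay within a factor $P^\varepsilon$ of the bounds obtained from atomic copy. For bounded opaque implementations, the inability to agree shows up in the acquire: two writes let stalled processes strand quadratically many resources, and a third brings this down to linear. It remains open whether reads and writes can achieve constant time together with $O(P^2)$ space and delayed retires when $c=1$.
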